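# Local approximation MCMC with a guessed Lyapunov function: counterexamples and sharp integrability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approximation MCMC replaces an expensive log-density by a surrogate whose error at step $t$ is of order $t^{-1/2}V(x)$, and corrects the acceptance ratio in favor of moves that decrease $V$. Davis, Marzouk, Smith and Pillai proved a mean squared error bound of $O(\log^3T/T)$ when $V$ is a Lyapunov function of the exact chain. In practice $V$ must be guessed. We study the case where the exact chain is geometrically ergodic but $V$ is arbitrary. We construct a smooth target on the line for which their suggested guess $V\propto\pi^{-1/2}$ sends the corrected random walk to infinity almost surely, even with an exact surrogate. From a warm start, the correction attains error $O(1/T)$ if $\pi(e^{sV^2})<\infty$ for every $s>0$, and it can fail if this holds only for some $s>0$. For surrogates held fixed over blocks of steps, we replace the correction by truncation and warm restarts. The error is then $O(\pi(V\wedge\sqrt T)^2/T)$, which is minimax optimal among procedures that use surrogates of this accuracy. In particular, $\pi(V)<\infty$ suffices for the rate $1/T$. Without restarts, and with deterministic surrogates, truncation has this rate for every geometrically ergodic exact chain if and only if $V$ lies in weak $L^2(\pi)$.

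**Keywords:** Markov chain Monte Carlo · surrogate models · Lyapunov functions · transience · minimax rates

## 1 Introduction

Markov chain Monte Carlo (MCMC) is costly when each evaluation of the target density requires a large simulation. Local approximation MCMC reduces the cost by running the chain on a surrogate that is refined during sampling (Conrad et al. 2016). On an unbounded space, uniform accuracy is wasteful, so the surrogate is allowed to be poor in the tails. Something must then keep the sampler from getting lost there.

Davis et al. (2022) use a single weight $V\ge1$ both to relax the accuracy and to stabilize the sampler. The error tolerated at $x$ after $t$ steps is of order $t^{-1/2}V(x)$, and a *tail correction* of the same size favors moves that decrease $V$. Suppose that the exact kernel $K$ is geometrically ergodic and that
$$KV\le\theta V+\beta\qquad\text{for some }\theta<1,\ \beta<\infty. \tag{1}$$
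They show that averages of bounded functions then have mean squared error $O(\log^3T/T)$.

A user who can barely afford to evaluate $\pi$ will seldom be able to verify (1). Their algorithm therefore takes a guessed $V$ as input. They advise that it be $\pi$-integrable and suggest $V\propto\pi^{-1/2}$. This paper asks how much of the guarantee survives without (1).

Our first result is that it can be lost entirely. We construct a smooth one-dimensional target with exponential tails, for which random-walk Metropolis is geometrically ergodic and $\pi^{-1/2}$ is within a constant factor of a function satisfying (1). With $V\propto\pi^{-1/2}$, the corrected process tends to infinity almost surely. This happens for every positive strength of the correction, even when the surrogate is exact.

We then ask which integrability conditions on $V$ can replace (1). The answer depends strongly on how the sampler is stabilized. For a geometrically ergodic exact chain and a warm start, we obtain the following.

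| Stabilization | Surrogates may change | Error is $O(1/T)$ if | Sharpness |
|---|---|---|---|
| Tail correction | adaptively, at every step | $\pi(e^{sV^2})<\infty$ for all $s>0$ | "for some $s>0$" does not give consistency |
| Truncation | deterministically, between blocks | $\pi(V>v)=O(v^{-2})$ | otherwise the rate fails for some proposal |
| Truncation and restarts | adaptively, between blocks | $\pi(V)<\infty$ | otherwise no procedure has worst-case rate $1/T$ |

Condition (1) implies $\pi(V)<\infty$. The last row therefore covers every weight allowed by Davis et al., and the sampler needs no Lyapunov function.

**Other related work.** Perturbation bounds for approximate chains with unbounded errors usually measure those errors against a Lyapunov function; see Rudolf and Schweizer (2018) and the survey of Rudolf et al. (2024). Closest to our truncation is Medina-Aguayo et al. (2020). They restrict the chain to $\{V\le R\}$ for a true Lyapunov function $V$ and bound the bias by $O(\log R/R)$. For an arbitrary weight, such a restriction can disconnect the chain.

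It is known that perturbation can make a geometrically ergodic chain transient (Roberts et al. 1998; Medina-Aguayo et al. 2016). Those examples use a fixed perturbation. Ours vanishes at each point as $t\to\infty$, and it is the term intended to ensure stability. The mechanism resembles the ratchets of statistical physics (Reimann 2002).

Reinitialization is a standard safeguard in adaptive MCMC (Andrieu and Moulines 2006). Gaitonde and Mossel (2025) use restarts to recover the stationary law of a finite chain, to accuracy about $\sqrt\varepsilon$, after an arbitrary corruption of mass $\varepsilon$. Our perturbation is reversible and more structured, and we need a bias linear in $\varepsilon$ together with a variance bound. We get these by combining the idea of $s$-conductance (Lovász and Simonovits 1993) with the resolvent method of Kipnis and Varadhan (1986).

**Scope.** Like the theorem of Davis et al., our results take the accuracy of the surrogate as a hypothesis and concern bounded test functions. Our upper bounds use a warm start, whereas theirs allows a point start. The counterexamples do not contradict their theorem; they show that its hypothesis (1) is essential. They are asymptotic, and we have not tried to make their constants small.

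**Organization of the paper.** Section 2 defines the samplers and Section 3 states the results. Section 4 constructs the examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Local approximation MCMC with a guessed weight

Let $\pi\propto e^{\mathcal L}$ be a positive probability density on $\mathbb R^d$, and let $q(x,y)$ be a proposal density. The exact Metropolis–Hastings kernel $K$ accepts a proposal with probability
$$a(x,y)=1\wedge r(x,y),\qquad r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
A *weight* is any measurable $V:\mathbb R^d\to[1,\infty)$. Each sampler starts from $X_1\sim\mu$.

### 2.1 Tail correction

Fix $\eta>0$ and a positive nonincreasing schedule with
$$\sqrt t\,\delta_t\to\delta_*\in(0,\infty). \tag{2}$$
The schedules of Davis et al. satisfy (2), with $\delta_*=\gamma_0\sqrt{\tau_0}$ in their notation. Their correction is
$$Q_t(x,y)=\begin{cases}\ \ \,\eta\delta_t\,(V(x)+V(y)),&V(y)<V(x),\\ -\eta\delta_t\,(V(x)+V(y)),&V(y)\ge V(x).\end{cases}$$

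The state $X_t$ and the surrogate $\widehat{\mathcal L}_t=\mathcal L+e_t$ are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, the *tail-corrected sampler* proposes $Y_t\sim q(X_t,\cdot)$ and accepts it with probability $\hat a_t(X_t,Y_t)$, where
$$\hat a_t(x,y)=1\wedge r(x,y)e^{\xi_t(x,y)},\qquad \xi_t(x,y)=e_t(y)-e_t(x)+Q_t(x,y). \tag{3}$$
We write $\hat K_t(X_t,\cdot)$ for the law of $X_{t+1}$ given $\mathcal F_t$.

### 2.2 Truncation and restarts

For $\varepsilon>0$, let $S_\varepsilon=\{\varepsilon V\le1\}$. A surrogate has *tolerance* $\varepsilon$ if
$$|\widehat{\mathcal L}-\mathcal L|\le\varepsilon V\quad\text{on }S_\varepsilon. \tag{4}$$
From such a surrogate we form the unnormalized density
$$p=\exp(\widehat{\mathcal L}-3\varepsilon V)\,\mathbf 1_{S_\varepsilon}. \tag{5}$$
Choose $\varepsilon_0\in(0,1]$ with $\mu(S_{\varepsilon_0})=1$.

**Algorithm 1.** Draw $x\sim\mu$. For each level $\ell$ in turn:

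1. Obtain a surrogate of tolerance $\varepsilon_\ell$, and form $p_\ell$ by (5).
2. If restarts are used, redraw $x\sim\mu$ independently of the past.
3. Repeat $n_\ell$ times: output $x$, then update it by a Metropolis–Hastings step with proposal $q$ and target $p_\ell$.

The *truncated sampler* omits step 2 and takes $n_\ell=4^\ell$, $\varepsilon_\ell=2^{-\ell}\varepsilon_0$ for $\ell\ge0$. The *restarted sampler* includes step 2 and takes $n_\ell=\ell$, $\varepsilon_\ell=\varepsilon_0/\ell$ for $\ell\ge1$. In both, the tolerance at step $t$ is of order $t^{-1/2}$, as in (2).

Suppose that the derivatives of $\mathcal L$ of some order $k$ have a known bound. Then (4) is met by piecewise polynomial interpolation, using in each unit cube a mesh of width proportional to $(\varepsilon\inf V)^{1/k}$. This surrogate is deterministic even if its nodes are evaluated only when first needed. A larger $V$ permits coarser meshes in the tails, which is why weak conditions on $V$ are useful.

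## 3 Theoretical results

We measure the error of a sampler by
$$\mathcal E(T)=\sup_{|f|\le1}\ \mathbb E\Big[\Big(\frac1T\sum_{t=1}^Tf(X_t)-\pi(f)\Big)^2\Big].$$

**Assumption 1** (Geometric ergodicity). The norm $\rho$ of $K$ on the mean-zero functions in $L^2(\pi)$ satisfies $\rho<1$.

For reversible kernels, this is equivalent to geometric ergodicity from $\pi$-almost every point (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). It does not involve $V$, and no sampler needs to know $\rho$.

**Assumption 2** (Warm start). We have $\mu\le M\pi$ for some $M<\infty$, and $V$ is bounded $\mu$-almost surely.

**Assumption 3** (Surrogate accuracy). Almost surely, for all $t$,
$$|e_t(X_t)|+|e_t(Y_t)|\le|Q_t(X_t,Y_t)|.$$

This is Assumption 3 of Davis et al., and it concerns only the tail-corrected sampler. We say that it holds *with margin* if it holds with $|Q_t|/2$ on the right. Exact surrogates satisfy it with margin.

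**Theorem 1** (The suggested guess can fail). *Let proposals be uniform on $[x-1,x+1]$. There is a positive density $\pi$ on $\mathbb R$, with all derivatives of $\log\pi$ bounded, such that the weight $V\propto\pi^{-1/2}$ has the following properties.*

*(i) Assumption 1 holds, $\pi(V)<\infty$, and some $U$ with $V\le U\le CV$ satisfies (1).*

*(ii) For every $\eta>0$, every schedule (2), every initial law, and all surrogates satisfying Assumption 3 with margin, the tail-corrected sampler has $|X_t|\to\infty$ almost surely.*

Run with $U$ in place of $V$, the same sampler falls under the theorem of Davis et al. Knowing a Lyapunov function up to a bounded factor is therefore not enough.

**Theorem 2** (Tail correction). *(i) Let Assumptions 1–3 hold, and suppose that $\pi(e^{sV^2})<\infty$ for every $s>0$. Then the tail-corrected sampler has $\mathcal E(T)=O(1/T)$.*

*(ii) Let $\pi(x)\propto\exp(-\sqrt{1+x^2})$, with proposals uniform on $[x-1,x+1]$. Then Assumption 1 holds. For every $\eta>0$ and every schedule (2), there is a weight $V$ such that $\pi(e^{sV^2})<\infty$ for some $s>0$ and $\mathbb P(X_t\to\infty)>0$. The latter holds for every initial law and all surrogates satisfying Assumption 3 with margin.*

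In both counterexamples, the test function $\mathbf 1_{[-1,1]}$ gives $\liminf_T\mathcal E(T)>0$.

**Theorem 3** (Truncation). *Fix $\pi$, $V$ and $\mu$ satisfying Assumption 2, and deterministic surrogates satisfying (4). The truncated sampler has $\mathcal E(T)=O(1/T)$ for every proposal satisfying Assumption 1 if and only if*
$$\sup_{v\ge1}\ v^2\,\pi(V>v)<\infty. \tag{6}$$

For the last result, put
$$m_T=\pi(V\wedge\sqrt T).$$
Let $\mathcal T$ be the class of targets with unnormalized log-density $\mathcal L+w$, where $w$ is measurable and $0\le w\le1$.

**Theorem 4** (Restarts are minimax optimal). *Let Assumptions 1 and 2 hold for $\pi$. No integrability of $V$ is assumed.*

*(i) Suppose that the surrogate of each level satisfies (4); it may depend on all earlier levels. For every target in $\mathcal T$, the restarted sampler has*
$$\mathcal E(T)\le C\,m_T^2/T\qquad(T\ge1),$$
*where $C$ depends only on $\rho$ and $M$.*

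*(ii) Consider any randomized procedure that knows $q,\mu,V$ and $\mathcal T$, but sees the target only through surrogates requested at tolerances $\varepsilon\ge\varepsilon_0/(2\sqrt T)$. For some target in $\mathcal T$ and some surrogates satisfying (4), it has*
$$\mathcal E(T)\ge2^{-10}\varepsilon_0^2\,m_T^2/T.$$

The first $T$ steps of the restarted sampler form a procedure of the kind in (ii), so the bounds match. Since $m_T\uparrow\pi(V)$, the rate $1/T$ is attainable over $\mathcal T$ exactly when $\pi(V)<\infty$.

## 4 Examples

### 4.1 A ratchet

This is the example for Theorem 1. Set $\Lambda=2500$. Choose a smooth $\Lambda$-periodic function $\psi$ that vanishes to infinite order at $0$, is positive on $(0,\frac14)$, is negative on $(\frac14,\Lambda)$, and satisfies
$$\int_0^{1/4}\psi=4,\qquad\int_{1/4}^\Lambda\psi=-1.$$
Define
$$\varphi(x)=\int_0^{|x|}\psi,\qquad\pi\propto e^{-\varphi},\qquad V=e^{\varphi/2}. \tag{7}$$
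Then $\varphi$ is smooth with bounded derivatives, and $\varphi(x)-3|x|/\Lambda$ is bounded. Another normalization of $V$ would only rescale $\delta_t$.

The modes of $\pi$ are the points $k\Lambda$. On the outer side of each mode the density drops steeply, and on the inner side it declines over a long distance. The correction charges about $2\eta\delta_tV$ for each move that lowers the density, however slightly. Leaving a mode outward takes one or two such moves, while leaving inward takes about $\Lambda$. Once $\delta_tV$ is large, the net motion is outward.

The example applies directly to the algorithm of Davis et al., which may approximate a log-likelihood and evaluate the prior exactly. Take the log-likelihood $x/\Lambda$ and a prior proportional to $e^{-\varphi(x)-x/\Lambda}$. Local polynomials of degree at least one then give $e_t=0$.

In this example $\pi(V>v)\asymp v^{-2}$, so truncation restores the rate $1/T$. For a Gaussian target on $\mathbb R^d$, the guess $V\propto\pi^{-1/2}$ has $\pi(V>v)\asymp v^{-2}(\log v)^{d/2-1}$. Condition (6) then holds only for $d\le2$, while $\pi(V)<\infty$ in every dimension.

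### 4.2 A slowly growing weight

This is the example for Theorem 2(ii). For a large constant $A\ge1$, put $V=A$ on $(-1,1)$ and
$$V(x)=A\,2^{k/2}\,(3-2^{-k}|x|)\qquad\text{for }2^k\le|x|<2^{k+1},\ k\ge0. \tag{8}$$
Then $A\sqrt{|x|/2}\le V(x)\le2A\sqrt{|x|}$ for $|x|\ge1$, so $\pi(e^{sV^2})<\infty$ for $s<1/(4A^2)$. Between powers of two, $V$ decreases outward. A process moving outward at linear speed keeps $\delta_tV(X_t)$ of order $A$, so the outward push never fades.

### 4.3 Traps created by truncation

This is the example for the necessity in Theorem 3. Suppose that (6) fails, and put $\kappa_\ell=\pi(S_{\varepsilon_\ell}^c)$. Then $\kappa_\ell>0$, $\kappa_\ell\to0$ and $\sup_\ell4^\ell\kappa_\ell=\infty$. The set $D=S_{\varepsilon_0}\cap\{d\mu/d\pi\ge\frac12\}$ has positive measure. Choose $\ell_1<\ell_2<\cdots$ with
$$\kappa_{\ell_1}\le\pi(D)/4,\qquad\kappa_{\ell_{k+1}}\le\kappa_{\ell_k}/2,\qquad4^{\ell_k}\kappa_{\ell_k}\to\infty.$$

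The *gates* are $G_k=S_{\varepsilon_{\ell_{k+1}}}\setminus S_{\varepsilon_{\ell_k}}$. They satisfy $\pi(G_k)\ge\kappa_{\ell_k}/2$ and have total mass $\kappa_{\ell_1}$. Since $\pi$ has no atoms, there are disjoint *traps* $A_k\subset D$ with $\pi(A_k)=\pi(G_k)$. Write $A=\bigcup_kA_k$ and $G=\bigcup_kG_k$.

Let $P_1$ resample from $\pi$ conditioned on the current cell of the partition formed by the sets $A_k\cup G_k$ and $(A\cup G)^c$. Let $P_2$ do the same for the partition formed by the sets $A_k$ and $A^c$. The proposal is $(P_1+P_2)/2$. The exact chain leaves each trap quickly through its gate, but truncation keeps the gate $G_k$ closed until the end of level $\ell_k$.

## 5 Conclusions

The tail correction depends on the one-step drift inequality for the particular weight that it uses. Neither comparability with a Lyapunov function nor finiteness of all moments can replace that inequality. A known Lyapunov function is nevertheless unnecessary: if the surrogate is held fixed over blocks of about $\sqrt t$ steps, truncation and warm restarts attain the minimax rate for every weight.

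Two questions remain open. Our counterexamples do not use the radial default $V=\exp(\nu_0\|x-\bar x\|^{\nu_1})$ of Davis et al., and it would be useful to know for which targets that choice is safe. We also do not know the weakest condition on $V$ for a restarted sampler whose surrogate may change at every step.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless another measure is named, $\|\cdot\|_p$ is the norm of $L^p(\pi)$.

### A.1 Random walks with exponential tails

We use a standard fact (Meyn and Tweedie 2009, Chapters 15–16). Suppose that an irreducible aperiodic kernel satisfies (1) with a function $U\ge1$ whose sublevel sets are small. Then $\|K^n(x,\cdot)-\pi\|_{TV}\le CU(x)\gamma^n$ for some $\gamma<1$.

**Lemma 1.** *Let proposals be uniform on $[x-1,x+1]$, and let $\log\pi(x)+\alpha|x|$ be bounded for some $\alpha>0$. Then Assumption 1 holds. For $V\propto\pi^{-1/2}$ there is $\theta<1$ such that*
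$$K^nV\le C\theta^nV+\pi(V)\qquad(n\ge0), \tag{9}$$
*and some $U$ with $V\le U\le CV$ satisfies (1).*

*Proof.* First take $\pi\propto e^{-\alpha|x|}$ and $U_0=e^{\alpha|x|/2}$. For $|x|>1$,
$$\frac{KU_0(x)}{U_0(x)}=1-\frac12\int_0^1(1-e^{-\alpha z/2})^2\,dz<1.$$
Bounded intervals are small, so this chain is geometrically ergodic and satisfies Assumption 1.

For general $\pi$, both $\pi(x)$ and $\frac12(\pi(x)\wedge\pi(y))\mathbf 1_{|x-y|\le1}$ are within constant factors of their counterparts in this special case. Comparing variances and Dirichlet forms gives $\langle u,u-Ku\rangle\ge c\operatorname{Var}_\pi(u)$. Also,
$$\langle u,u+Ku\rangle=\frac12\iint(u(x)+u(y))^2\,\pi(dx)K(x,dy)\ge c\|u\|_2^2.$$
For the last inequality, keep only the pairs in a common interval $I=[i,i+1)$, and use $\iint_{I\times I}(u(x)+u(y))^2\,dx\,dy\ge2\int_Iu^2$. Hence $\rho<1$.

Write $K(x,\cdot)$ as a density $k(x,\cdot)\le\frac12\mathbf 1_{[x-1,x+1]}$ plus an atom of mass $\omega(x)$ at $x$. Here $\bar\omega=\sup\omega<1$. By Cauchy–Schwarz, $\int k(x,y)|g(y)|\,dy\le CV(x)\|g\|_2$ for every $g$.

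Fix $x$ and $n\ge1$. Let $u=V\mathbf 1_{[x-n,x+n]}$ and $\bar u=u-\pi(u)$. Then $K^nV(x)=K^nu(x)$ and $\|\bar u\|_2\le C\sqrt n$. Decomposing at the first accepted move gives
$$K^n\bar u(x)=\omega(x)^n\bar u(x)+\sum_{i=0}^{n-1}\omega(x)^i\int k(x,y)K^{n-1-i}\bar u(y)\,dy\le Cn^{3/2}(\bar\omega\vee\rho)^{n-1}V(x).$$
This proves (9).

Finally, choose $N$ with $K^NV\le V/2+\pi(V)$, and put $U=\sum_{i=0}^{N-1}2^{i/N}K^iV$. Then $V\le U\le CV$ and
$$KU=2^{-1/N}(U-V+2K^NV)\le2^{-1/N}U+2\pi(V).\qquad\square$$

### A.2 Escape from the ratchet

Here $\pi$ and $V$ are given by (7), and Assumption 3 holds with margin. A move that decreases $V$ has $r>1$ and $\xi_t>0$, so it is always accepted. Any other move has $r\le1$ and
$$r\,e^{-3|Q_t|/2}\le\hat a_t\le r\,e^{-|Q_t|/2}. \tag{10}$$
By (2), there is $t_0$ such that
$$\delta_t\le2\delta_{3t}\qquad(t\ge t_0). \tag{11}$$

**Lemma 2.** *There are constants $H$ and $t_1$ such that, for $t\ge t_1$,*
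$$\mathbb P\big(|X_s|\to\infty\mid\mathcal F_t\big)\ge\tfrac12\quad\text{on }\{\delta_tV(X_t)\ge H\}.$$

*Proof.* By symmetry we treat the positive half-line. For $k\ge1$, put
$$v_k=e^{3k/2},\qquad u_s=\eta\delta_sv_k,\qquad J=\big(k\Lambda-\Lambda/2,\ (k+1)\Lambda-2\big).$$
Proposals from $J$ lie in $[(k-1)\Lambda+\frac14,(k+1)\Lambda]$. On this interval $3k\le\varphi\le3k+4$, and so $v_k\le V\le8v_k$. By (10), a move from $J$ at time $s$ that does not decrease $V$ is accepted with probability in
$$[\,e^{-4-24u_s},\ e^{-u_s}\,]. \tag{12}$$

*Stages.* A stage of index $k$ begins at a stopping time $\sigma\ge t_0$ with $X_\sigma\in[k\Lambda-2,(k+1)\Lambda-2)$. Let $n$ be the largest positive integer with
$$u_{\sigma+2n}\ge w:=\frac{\log n}{300}.$$
It exists because $n=1$ qualifies and $u_s\to0$. The stage *succeeds* if the process first leaves $J$ on the right, and does so by time $\sigma+2n$. A stage of index $k+1$ then begins.

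We condition on $\mathcal F_\sigma$ and suppose that $n\ge n_1$, where $n_1\ge16$ is a large absolute constant. We have $u_s\ge w$ for $s\le\sigma+2n$. For $s\ge\sigma+n$, the bound (11) and the maximality of $n$ give
$$u_s\le2u_{3\sigma+3n}\le2u_{\sigma+2n+2}<\frac{2\log(n+1)}{300}\le3w. \tag{13}$$

*Leaving on the left is unlikely.* Let $F(x)=\exp\{\frac w2(k\Lambda-2-x)_+\}$, so that $F(X_\sigma)=1$. Suppose that $x\in J$ and $x\le k\Lambda-3$. Every move to the right is accepted, and every move to the left is accepted with probability at most $e^{-w}$. The expected change of $F$ is therefore at most
$$F(x)\Big[-\tfrac14(1-e^{-w/4})+\tfrac12e^{-w/2}\Big]\le0.$$
If instead $x>k\Lambda-3$, the next value of $F$ is at most $e^w$.

Stop on leaving $J$ or at time $\sigma+2n$. The stopped value of $F$ has mean at most $1+2ne^w$, and it is at least $e^{w(\Lambda/4-1)}$ on a left exit. A left exit thus has probability at most
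$$3n\,e^{-w(\Lambda/4-2)}\le3n\,e^{-600w}=3/n.$$

*Staying in $J$ is unlikely.* From any point of $J$, at most $3\Lambda$ accepted increments in $[\frac12,1]$ lead out on the right. At most two of these steps meet $(k\Lambda,k\Lambda+\frac14)$, and the others decrease $V$. Consider a block of $3\Lambda$ steps within $[\sigma+n,\sigma+2n]$ that starts in $J$. By (12) and (13), it produces an exit with conditional probability at least
$$4^{-3\Lambda}e^{-8-144w}\ge cn^{-1/2}.$$
The probability of no exit is at most $(1-cn^{-1/2})^{\lfloor n/(3\Lambda)\rfloor}\le1/n$. Altogether, the stage fails with probability at most $4/n$.

*Successive stages.* After a success, the next stage starts at some $\sigma'\le\sigma+2n$. Since $v_{k+1}\ge4v_k$, the bound (11) gives
$$\eta\delta_{\sigma'+4n}v_{k+1}\ge4u_{\sigma+6n}\ge2u_{\sigma+2n}\ge\frac{\log(2n)}{300}.$$
So $n$ at least doubles from one stage to the next. If the first stage has $n\ge n_1$, the probability that some stage fails is at most $8/n_1\le\frac12$. If none fails, then $X_s\to\infty$.

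It remains to start the first stage at $\sigma=t$. Put $H=8\log n_1/(150\eta)$. Take $t_1\ge t_0\vee n_1$ so large that $t\ge t_1$ and $\delta_tV(x)\ge H$ imply $|x|\ge\Lambda$. Then $X_t$ is a starting point for some index $k\ge1$, and
$$u_{t+2n_1}\ge u_{3t}\ge u_t/2\ge\eta H/16=\frac{\log n_1}{300}.$$
Hence $n\ge n_1$. $\square$

**Lemma 3.** *Almost surely, $\delta_tV(X_t)\ge H$ for infinitely many $t$.*

*Proof.* Fix a large $t$, and define the sub-Markov kernel
$$\Gamma(x,dy)=e^{-2\eta\delta_t(V(x)+V(y))}K(x,dy).$$
It is reversible with respect to $\pi$. In this example $\hat a_s\le a$, so the holding probability is at least that of $K$. Together with (10), this gives $\hat K_s(X_s,\cdot)\ge\Gamma(X_s,\cdot)$ for all $s\ge t$.

Let $I$ be a bounded interval containing $\{V\le4\pi(V)\}$, and let $n=\lceil C_1\log t\rceil$ with $C_1$ large. Start the exact chain $(Z_i)_{i\ge0}$ at a point $x$ with $\delta_tV(x)\le80H$. By (9),
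$$\mathbb E\,V(Z_n)\le2\pi(V),\qquad\mathbb E\,\delta_t\sum_{i=0}^nV(Z_i)\le C_2,$$
with $C_2$ independent of $t$ and $x$. By Markov's inequality, with probability at least $\frac14$ we have both $Z_n\in I$ and $\delta_t\sum_iV(Z_i)\le4C_2$. Therefore
$$\Gamma^n(x,I)\ge\tfrac14e^{-16\eta C_2}\qquad\text{whenever }\delta_tV(x)\le80H. \tag{14}$$

On $I$, the density of $\Gamma$ for moves of length at most one is bounded below, uniformly in $t$. So there is a fixed $m$ such that $\Gamma^m(z,\cdot)\ge c\,\pi(\cdot\cap I)$ for $z\in I$.

Choose $k$ with $2H\le\delta_tv_k\le10H$, and put $B=[k\Lambda,k\Lambda+1]$. On $B$ we have $2H\le\delta_tV\le80H$. Since $\pi\propto V^{-2}$, it follows that $\pi(B)\ge c\delta_t^2\ge c/t$. For $\delta_tV(x)<H$, two uses of (14) and reversibility give
$$\Gamma^{2n+m}(x,B)\ge c\int_I\pi(dz)\,\Gamma^n(z,B)=c\int_B\pi(dy)\,\Gamma^n(y,I)\ge\frac ct.$$

Let $t^+=t+2n+m\le3t$. By (11), $\delta_{t^+}V\ge H$ on $B$. Thus
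$$\mathbb P\big(\delta_{t^+}V(X_{t^+})\ge H\mid\mathcal F_t\big)\ge c/t\quad\text{on }\{\delta_tV(X_t)<H\}.$$
From any large $s_0$, define $s_{i+1}=s_i^+$. Since $s_{i+1}-s_i\le C\log s_i$,
$$\sum_i\frac1{s_i}\ge c\int_{s_0}^\infty\frac{ds}{s\log s}=\infty.$$
The probability that $\delta_{s_i}V(X_{s_i})<H$ for all $i$ is at most $\prod_i(1-c/s_i)=0$. $\square$

*Proof of Theorem 1.* Part (i) follows from Lemma 1 and the exponential decay of $\pi^{1/2}$. By Lemmas 2 and 3, the conditional probability of $\{|X_s|\to\infty\}$ given $\mathcal F_t$ is almost surely at least $\frac12$ for infinitely many $t$. By Lévy's zero–one law, it converges to the indicator of that event. The event therefore has probability one. $\square$

### A.3 Sub-Gaussian weights

The existence of a Lyapunov function for a chain with a spectral gap is known (Roberts and Rosenthal 1997; Kontoyiannis and Meyn 2012). We need a quantitative form.

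**Lemma 4.** *Let Assumption 1 hold, and let $0\le F\in L^2(\pi)$. Put $\theta=(1+\rho)/2$ and $\beta=\|F\|_2/(1-\rho/\theta)$. There is $U\ge F$ with $\|U\|_2\le\beta$ and $KU\le\theta U+\beta$.*

*Proof.* The recursion $U_0=0$, $U_{i+1}=F+\theta^{-1}(KU_i-\beta)_+$ is increasing. If $\|U_i\|_2\le\beta$, then $\pi(U_i)\le\beta$, and so $(KU_i-\beta)_+\le|KU_i-\pi(U_i)|$. Hence $\|U_{i+1}\|_2\le\|F\|_2+\rho\beta/\theta=\beta$. By monotone convergence, the limit satisfies $\|U\|_2\le\beta$ and $U=F+\theta^{-1}(KU-\beta)_+$. $\square$

*Proof of Theorem 2(i).* Each $X_t$ has a density, so $\pi$-null sets can be ignored.

*One-step bounds.* By Assumption 3, $\xi_t\in[0,4\eta\delta_tV(x)]$ when $V(y)<V(x)$, and $\xi_t\in[-4\eta\delta_tV(y),0]$ otherwise. Put
$$W=V+KV,\qquad\zeta_t=4\eta\delta_tW.$$
At $x=X_t$ we have $\hat a_t\le e^{\zeta_t(x)}a$. The holding probability exceeds that of $K$ by at most $\int q\,(a-\hat a_t)_+\,dy\le1\wedge\zeta_t(x)$. So, for every $g\ge0$,
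$$\hat K_tg\le e^{\zeta_t}Kg+(1\wedge\zeta_t)\,g\qquad\text{at }X_t. \tag{15}$$
When $\zeta_t(x)\le1$, we also have
$$|\hat a_t-a|\le8\eta\delta_t\,(V(x)+V(y))\,a. \tag{16}$$
Convexity gives $e^{sW^2}\le\frac12(e^{4sV^2}+Ke^{4sV^2})$. Thus $\pi(e^{sW^2})<\infty$ for all $s$.

*Large corrections are rare.* With $\theta$ as in Lemma 4, fix $\epsilon\in(0,1)$ such that $e^\epsilon\theta+\epsilon<1$. Let $B_t=\{\zeta_t(X_t)>\epsilon\}$. We claim that, for every $U\ge0$,
$$\mathbb E\big[(U(X_t)+U(X_{t+1}))\mathbf 1_{B_t}\big]\le Ce^{-t}\|U\|_2. \tag{17}$$

Let $(Z_i)$ be the stationary chain with kernel $\bar K=(\mathrm{Id}+K)/2$. By (15), $\hat K_i$ is dominated by the deterministic kernel $2e^{\zeta_i}\bar K$. By successive conditioning, the left side of (17) is at most
$$M2^t\,\mathbb E\Big[(U(Z_t)+U(Z_{t+1}))\,e^{\sum_{i\le t}\zeta_i(Z_i)}\,\mathbf 1_{\zeta_t(Z_t)>\epsilon}\Big].$$
Put $\Delta_t=\sum_{i\le t}\delta_i\le C\sqrt t$. Jensen's inequality with weights $\delta_i/\Delta_t$ gives
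$$\mathbb E\,e^{4\sum_{i\le t}\zeta_i(Z_i)}\le\pi(e^{16\eta\Delta_tW})\le\pi(e^{W^2})\,e^{64\eta^2\Delta_t^2}\le Ce^{Ct}.$$
Moreover, $\pi(\zeta_t>\epsilon)\le\pi(e^{sW^2})e^{-cst}$ for every $s>0$, with $c$ independent of $s$. Hölder's inequality with exponents $2,4,4$ now proves (17), once $s$ is chosen large.

*Moment bounds.* Fix $|f|\le1$. Let $\bar f=f-\pi(f)$ and $h=\sum_{n\ge0}K^n\bar f$, so that $h-Kh=\bar f$. Since $\|K^n\bar f\|_8^8\le2^6\rho^{2n}$, we have $\|h\|_8\le C$. Define
$$R(x)=\int K(x,dy)\,(V(x)+V(y))\,|h(y)-h(x)|.$$
Then $\|R\|_4\le4\|V\|_8\|h\|_8\le C$. Apply Lemma 4 to $F=h^2+K(h^2)+R^2$. The resulting $\beta$ is bounded uniformly in $f$. Using (15) off $B_t$ and (17) on $B_t$,
$$\mathbb E\,U(X_{t+1})\le(e^\epsilon\theta+\epsilon)\,\mathbb E\,U(X_t)+C.$$
As $\mathbb E\,U(X_1)\le M\beta$, we obtain $\sup_t\mathbb E\,U(X_t)\le C$.

*The error.* We use the Poisson equation decomposition, as in Andrieu and Moulines (2006). With $D_t=(\hat K_t-K)h(X_t)$,
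$$\sum_{t=1}^T\bar f(X_t)=h(X_1)-h(X_{T+1})+\sum_{t=1}^T\big(h(X_{t+1})-\hat K_th(X_t)\big)+\sum_{t=1}^TD_t.$$
Because $h^2\le U$, the first two terms have bounded second moments, and the martingale has second moment at most $CT$.

Off $B_t$, the bound (16) gives $|D_t|\le8\eta\delta_tR(X_t)$. On $B_t$, we use
$$D_t^2\le2\,\mathbb E[U(X_{t+1})\mid\mathcal F_t]+2U(X_t)$$
and (17). Thus $\mathbb ED_t^2\le C/t$. Minkowski's inequality gives $\mathbb E(\sum_{t\le T}D_t)^2\le CT$, which completes the proof. $\square$

*Proof of Theorem 2(ii).* Assumption 1 holds by Lemma 1. Take $V$ from (8).

*One-step bounds.* Suppose that $t/40\le X_t\le2t$ and $t$ is large. Then $cA\le|Q_t|\le CA$ for every proposal. Fix $A$ so that $cA\ge4$. Since $|\log r|\le1$, every proposal is accepted with probability bounded below.

Suppose also that $X_t$ is at distance more than one from every power of two. Then $\xi_t\ge2$ for moves to the right, and $\xi_t\le-2$ for moves to the left. Right moves are always accepted, and left moves are accepted with probability at most $\frac12$. The mean increment is therefore at least $\frac18$. The inequality $e^{-u}\le1-u+u^2$, valid for $|u|\le1$, gives
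$$\mathbb E[e^{-X_{t+1}/8}\mid\mathcal F_t]\le e^{-X_t/8}. \tag{18}$$

*Drift over a block.* Consider $m$ steps starting at a time $s$ with $s/20\le X_s\le2s$. If $s$ is large in terms of $m$, the whole block stays in the region above. Moreover, at most one power of two, say $z$, lies within $m+1$ of $X_s$.

From any point of $[z-1,z+1]$, six increments in $[\frac12,1]$ lead to $[z+2,\infty)$, and they have probability bounded below. From there, (18) shows that a return to $[z-1,z+1]$ within the block has probability at most $e^{-1/8}$. So, after each visit to that interval, there is conditional probability at least $c_1>0$ of at most five further visits in the block. Here $c_1$ does not depend on $m$. The expected number of visits is at most $6/c_1$, and hence
$$\mathbb E[X_{s+m}-X_s\mid\mathcal F_s]\ge\frac m8-\frac98\cdot\frac6{c_1}\ge\frac m{10}$$
for a fixed large $m$.

*Escape.* Over such a block, $X_s-s/20$ changes by at most $2m$ and has mean increment at least $m/20$. Hence $\exp\{-(X_s-s/20)/(80m)\}$ is a supermartingale along block starts, until the first one with $X_s<s/20$.

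For every large $s_0$, the event $s_0/4\le X_{s_0}\le2s_0$ has positive probability. Indeed, it suffices that $X_1$ lie in a fixed bounded set and that all increments up to time $s_0$ lie in $[\frac12,1]$. On this event, $X_s\le2s$ for all $s\ge s_0$, and the supermartingale starts below one. By the maximal inequality, with positive probability it never exceeds one. In that case $X_t\to\infty$. $\square$

### A.4 Estimates for one level

Adding a constant to $\mathcal L$ and to its surrogates changes nothing, so assume that $\pi=e^{\mathcal L}$. Let
$$j(x,y)=\pi(x)q(x,y)\wedge\pi(y)q(y,x).$$
Applied to indicators, Assumption 1 gives, with $\lambda=1-\rho$,
$$\int_B\int_{B^c}j\ge\lambda\,\pi(B)\pi(B^c)\qquad\text{for all measurable }B. \tag{19}$$
Integrating (19) over the level sets of a bounded function $g$ with $\pi$-median $g_0$ yields
$$\lambda\|g-g_0\|_1\le\iint|g(x)-g(y)|\,j(x,y)\,dx\,dy. \tag{20}$$

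Fix $\varepsilon\le\varepsilon_0$ and a surrogate satisfying (4). Write
$$S=S_\varepsilon,\qquad\kappa=\pi(S^c),\qquad b(\varepsilon)=\pi(1\wedge\varepsilon V)\ge\kappa.$$
By (4) and (5),
$$e^{-4\varepsilon V}\pi\le p\le e^{-2\varepsilon V}\pi\qquad\text{on }S. \tag{21}$$
Since $\mu(S)=1$, we have $\mu\le e^4Mp$. In particular, $e^{-4}/M\le\int p\le1$. The normalized density $\bar p=p/\int p$ therefore satisfies $p\le\bar p\le e^4M\pi$. For $|f|\le1$,
$$|\bar p(f)-\pi(f)|\le2\Big(1-\int p\Big)\le8\,b(\varepsilon). \tag{22}$$

The chain with target $p$ need not be irreducible. The next lemma bounds the effect of this over $n$ steps.

**Lemma 5.** *Let (19) and Assumption 2 hold. Let $(Z_i)_{i\ge1}$ be the Metropolis–Hastings chain with proposal $q$ and target $p$, and suppose that the law of $Z_1$ is at most $e^4M\bar p$. For $|f|\le1$, put $\Sigma=\sum_{i=1}^n(f(Z_i)-\bar p(f))$. Then*
$$|\mathbb E\Sigma|\le C(1+n\kappa),\qquad\mathbb E\Sigma^2\le Cn(1+n\kappa),$$
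*where $C$ depends only on $\lambda$ and $M$.*

*Proof.* Let $P$ be the kernel of the chain on $S$, and let $\tilde f=f-\bar p(f)$. Define
$$g=\sum_{i\ge0}(1+1/n)^{-i-1}P^i\tilde f\quad\text{on }S,\qquad g=0\quad\text{off }S.$$
Then $|g|\le2n$, $\bar p(g)=0$, and $g/n+g-Pg=\tilde f$ on $S$.

Let $\bar\jmath$ be defined like $j$, with $\bar p$ in place of $\pi$, and put
$$\mathcal D=\langle g,g-Pg\rangle_{\bar p}=\frac12\iint(g(x)-g(y))^2\,\bar\jmath(x,y)\,dx\,dy.$$
On $S\times S$ we have $j\le e^4\bar\jmath$, by (21). The integral of $j$ outside $S\times S$ is at most $2\kappa$. So (20) and Cauchy–Schwarz give
$$\lambda\|g-g_0\|_1\le e^4\sqrt{2\mathcal D}+8n\kappa.$$
Since $\bar p(g)=0$ and $\bar p\le e^4M\pi$,
$$\|g\|_{L^1(\bar p)}\le2\|g-g_0\|_{L^1(\bar p)}\le C(\sqrt{\mathcal D}+n\kappa).$$
On the other hand,
$$\mathcal D+\frac1n\|g\|_{L^2(\bar p)}^2=\langle\tilde f,g\rangle_{\bar p}\le2\|g\|_{L^1(\bar p)}.$$
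The last two displays imply
$$\mathcal D+\frac1n\|g\|^2_{L^2(\bar p)}+\|g\|_{L^1(\bar p)}\le C(1+n\kappa). \tag{23}$$

Now write
$$\Sigma=\frac1n\sum_{i=1}^ng(Z_i)+g(Z_1)-g(Z_{n+1})+\sum_{i=1}^n\big(g(Z_{i+1})-Pg(Z_i)\big).$$
The law of the path is at most $e^4M$ times its stationary law. The last sum is a martingale, so $|\mathbb E\Sigma|\le3e^4M\|g\|_{L^1(\bar p)}$. In stationarity, each martingale increment has variance $\|g\|^2_{L^2(\bar p)}-\|Pg\|^2_{L^2(\bar p)}\le2\mathcal D$. Hence
$$\mathbb E\Sigma^2\le e^4M\big(3\|g\|_{L^2(\bar p)}+\sqrt{2n\mathcal D}\big)^2.$$
Both claims follow from (23). $\square$

### A.5 Final estimates

For $|f|\le1$, let $\Sigma_\ell$ be the sum of $f(X_t)-\pi(f)$ over the times $t\le T$ in level $\ell$.

*Proof of Theorem 3.* *Sufficiency.* Since $\varepsilon_{\ell+1}=\varepsilon_\ell/2$, the bounds (21) give $p_\ell\le p_{\ell+1}$. The kernel of level $\ell$ preserves $p_\ell$, and $\mu\le e^4Mp_0$. By induction, the law of the state is at most $e^4Mp_\ell\le e^4M\bar p_\ell$ throughout level $\ell$. This step uses that the surrogates are deterministic.

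Lemma 5 and (22) now give
$$(\mathbb E\Sigma_\ell^2)^{1/2}\le C\big(2^\ell+4^\ell\sqrt{\kappa_\ell}+4^\ell b(\varepsilon_\ell)\big).$$
Under (6), $\kappa_\ell\le C4^{-\ell}$ and $b(\varepsilon_\ell)\le\varepsilon_\ell\pi(V)\le C2^{-\ell}$. So the right side is at most $C2^\ell$. Only levels with $4^{\ell-1}\le T$ occur, and Minkowski's inequality yields $\mathcal E(T)\le C/T$.

*Necessity.* Use the construction of Section 4.3. The kernels $P_1$ and $P_2$ have densities and are orthogonal projections in $L^2(\pi)$. The proposal is therefore $\pi$-reversible, and $K=(P_1+P_2)/2$ is positive semidefinite. For $u\in L^2(\pi)$, put
$$\sigma^2=2\langle u,u-Ku\rangle=\|u-P_1u\|_2^2+\|u-P_2u\|_2^2.$$
Let $u_0$ be the constant value of $P_2u$ on $A^c$. Then $\|(u-u_0)\mathbf 1_{A^c}\|_2\le\sigma$. Since $P_1u$ is constant on $A_k\cup G_k$ and $\pi(A_k)=\pi(G_k)$,
$$\|(P_1u-u_0)\mathbf 1_A\|_2=\|(P_1u-u_0)\mathbf 1_G\|_2\le2\sigma.$$
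Thus $\|(u-u_0)\mathbf 1_A\|_2\le3\sigma$, and $\operatorname{Var}_\pi(u)\le10\sigma^2$. Assumption 1 holds with $\rho\le19/20$.

Every proposal from $A_k$ lies in $A_k\cup G_k$, and $p_\ell=0$ on $G_k$ for $\ell\le\ell_k$. So a run started in $A_k$ stays there up to time $T_k=4^{\ell_k}$. Take $f=\mathbf 1_A$, for which $\pi(f)\le\frac14$. Then
$$\mathcal E(T_k)\ge\tfrac9{16}\,\mu(A_k)\ge\kappa_{\ell_k}/8.$$
Hence $T_k\,\mathcal E(T_k)\to\infty$. $\square$

*Proof of Theorem 4.* *(i)* First let the target be $\pi$. At most $2\sqrt T$ levels begin by time $T$. For each of them,
$$\ell\,b(\varepsilon_\ell)=\pi(\ell\wedge\varepsilon_0V)\le2m_T.$$
Condition on the earlier levels and on the surrogate of level $\ell$. The level then starts from $\mu\le e^4M\bar p_\ell$. Since $m_T\ge1$, Lemma 5 and (22) show that the conditional mean of $\Sigma_\ell$ is at most $Cm_T$ in absolute value. They also show that its conditional variance is at most $C\ell m_T$. The conditionally centered sums are orthogonal, so
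$$\mathbb E\Big(\sum_\ell\Sigma_\ell\Big)^2\le C\big(\sqrt T\,m_T\big)^2+C\sum_{\ell\le2\sqrt T}\ell\,m_T\le CTm_T^2.$$

Any target $\pi'\in\mathcal T$ satisfies $e^{-1}\pi\le\pi'\le e\pi$. It therefore satisfies (19) with constant $e^{-3}\lambda$ and Assumption 2 with constant $eM$, and $\pi'(V\wedge\sqrt T)\le e\,m_T$. The argument used nothing else about the target, so the bound is uniform over $\mathcal T$.

*(ii)* We use a two-point argument. Put $\varepsilon=\varepsilon_0/(2\sqrt T)$ and $b=b(\varepsilon)$, so that $b\ge\varepsilon_0m_T/(2\sqrt T)$. Split $\mathbb R^d$ into two sets of $\pi$-measure $\frac12$. For one of them, say $B$, the function $w=(1\wedge\varepsilon V)\mathbf 1_B$ has $\pi(w)\ge b/2$.

Let $\pi'\propto e^{\mathcal L+w}$ and $z=\pi(e^w-1)\in[b/2,1]$. Then
$$\pi'(B)-\pi(B)=\frac z{2(1+z)}\ge\frac b8.$$
The surrogate $\widehat{\mathcal L}=\mathcal L$ satisfies (4) for both targets at every permitted tolerance. If it is returned at each request, the procedure's estimate of the probability of $B$ has the same law under both targets. For one of the two, its mean squared error is at least
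$$(b/16)^2\ge2^{-10}\varepsilon_0^2\,m_T^2/T.\qquad\square$$
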